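# The Number of Permutation Masks Needed for Maximal Discrimination

Claude

*Autonomous unpublished manuscript*

***Abstract*— A detection scheme based on *r*-chunks accepts the crossover closure of its sample, and permutation masks remove some of the holes in this closure. We ask how many masks are needed to remove, for every sample, every hole that some permutation can remove. Let the strings have length $l$, and let the window length range over any interval $R$. We prove that the minimum is $(1+o(1))\max_{r\in R}\binom lr/(l-r+1)$ as $l\to\infty$, uniformly in $R$. The obvious counting bound is therefore asymptotically attained at every window length, and a whole interval of lengths costs asymptotically no more than its hardest member. We also show that, uniformly in $k$, the $k$-subsets of an $n$-set can be covered by the arcs of $(1+o(1))\binom nk/n$ cyclic orders. This is an asymptotic covering form of the Bailey–Stevens conjecture for all uniformities. The cases of bounded $\min(r,l-r)$ and bounded $\min(k,n-k)$ are deduced from a recent decomposition theorem.**

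***Index Terms*— Negative detection, crossover closure, permutation masks, covering, wreath conjecture.**

| Symbol | Meaning |
|---|---|
| $l$, $[l]$ | The string length, and the set $\{1,\dots,l\}$ of positions. |
| $r$, $R$ | A window length, and a set of window lengths. |
| $U$, $S$ | The binary strings of length $l$, and a sample $S\subseteq U$. |
| $M(l,R)$ | The least number of masks giving maximal discrimination for all $r\in R$. |
| $D(l,R)$ | The counting bound $\max_{r\in R}\binom lr/(l-r+1)$. |
| $(x)_m$ | The product $x(x-1)\cdots(x-m+1)$. |

## I. Introduction

Under $r$-chunks matching, a string is accepted when each of its windows agrees with the corresponding window of some string in the sample. Esponda, Forrest, and Helman [1] called the accepted set the *crossover closure* and showed that both positive and negative detection recognize it. Accepted strings that are not in the sample are *holes*.

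A permutation mask reorders the positions before the windows are read. Each new mask exposes new sets of positions, and so can remove holes. One stated goal of [1] is to quantify how many permutations are needed to obtain the full effect. That paper identifies the holes that survive all $l!$ permutations, but it does not determine how many permutations suffice.

In the worst case every set of $r$ positions must be a window of some mask. A mask has $l-r+1$ windows, so at least $\binom lr/(l-r+1)$ masks are needed. To approach this bound, almost no window may be repeated. The windows of a mask are strongly dependent, and their number grows with $l$, so the standard near-perfect covering theorems do not apply. Variable $r$ causes a further difficulty. About $\sqrt l$ lengths near $l/2$ are of comparable cost, so about $l^{3/2}$ windows of each mask matter, while a mask is described by only $O(l\log l)$ bits.

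We show that the counting bound is nevertheless asymptotically correct for every interval of window lengths. Section III states the result. Section IV treats a bounded number of lengths. Sections V and VI treat the lengths near $l/2$ and complete the proof.

## II. Related Work

Permutation masks were introduced by Hofmeyr and Forrest [2] and analyzed in [1]. Stibor, Timmis, and Eckert [3] studied their effect on generalization.

The closest combinatorial problem concerns cyclic orders. The wreath conjecture of Baranyai [4] and Katona [5] asserts, for coprime $n$ and $k$, that the $k$-subsets of an $n$-set can be partitioned into the families of $k$-arcs of cyclic orders. Bailey and Stevens [6] conjectured this whenever $n$ divides $\binom nk$. For fixed $k$, approximate decompositions are given in [7], and the wreath conjecture for large $n$ was recently proved [8], [9]; see also [10]. Mütze, Standke, and Wiechert [11] settled $n=2k+1$, which gives the exact number of masks for the single length $r=l/2$. For general growing $r$, the best earlier upper bound we know is the greedy bound $O(D(l,R)\log l)$, which follows from [12].

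Lipski [13] asked for short words containing all subsets as substrings, and Dębski and Lonc [14] constructed nearly optimal cyclic words for $k$-subsets with $k=o(n)$. A word may reuse a letter, whereas a mask may not.

We borrow two ideas. The analysis of a greedy process by a branching process follows Spencer [15]. The use of products of two chains as building blocks goes back to Lipski [13].

## III. A Framework for Families of Masks

### A. Complete Families

A *mask* is a linear order of $[l]$. Its *windows* are the sets of consecutive elements. Suppose that negative detection is run under each mask of a family $\mathcal M$, and that a string is flagged when any mask flags it. The accepted set is then
$$CC_r^{\mathcal M}(S)=\{x\in U:\ \text{for every $r$-window $w$ of every mask in $\mathcal M$, } x[w]=s[w]\text{ for some }s\in S\}.$$

**Definition:** $\mathcal M$ is *complete for $R$* if, for every $S\subseteq U$ and $r\in R$, it gives the same closure as the family of all masks. The least size of such a family is $M(l,R)$.

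**Lemma 3.1:** $\mathcal M$ is complete for $R$ if and only if every set of positions with size in $R$ is a window of some mask in $\mathcal M$.

*Proof:* Sufficiency is immediate. For necessity, let $S$ consist of the strings with fewer than $r$ ones. On any $r$ positions, the only absent pattern is the all-ones pattern. Hence a string with exactly $r$ ones is flagged precisely when its support is a window. ■

In particular $M(l,R)\ge D(l,R)$. For a single $r$, this holds even if the masks are chosen after seeing the sample used in the proof.

*Example:* For $l=4$, the masks $1234$ and $2413$ are complete for all $r$, and $D(4,[4])=2$.

**Theorem 3.1:** For every $\varepsilon>0$ there is $l_0$ such that, for all $l\ge l_0$ and every nonempty interval $R\subseteq[l]$,
$$D(l,R)\le M(l,R)\le(1+\varepsilon)D(l,R).$$

### B. Results Used in the Proof

Besides integrality of network flows, we use the following four results.

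1) *Fractional covers* [16]. For every $u$ and $\varepsilon>0$ there is $\alpha>0$ with the following property. Let a hypergraph with edges of size at most $u$ have nonnegative edge weights. Suppose that the edges through each vertex weigh at least $1$ in total, and those through each pair of vertices weigh at most $\alpha$. Then the vertices can be covered by a number of edges at most $1+\varepsilon$ times the total weight.

2) *Poincaré inequality* [17]. If $F$ is a bounded function of a Poisson process with intensity measure $\nu$, and $\Delta_sF$ is its change when a point $s$ is added, then $\operatorname{Var}F\le \mathbb E\int(\Delta_sF)^2\,d\nu(s)$.

3) *Hoeffding's inequality* [18]. The intersection of a fixed set with a uniformly random $g$-subset has size differing from its mean by more than $x\sqrt g$ with probability at most $2e^{-2x^2}$.

4) *Fixed lengths* [8], [9]. For fixed $k$ and sufficiently large $n$ coprime to $k$, there are $\binom nk/n$ cyclic orders of $[n]$ in which every $k$-set occurs as an arc. The case $k=1$ is trivial, and $k=2$ is Walecki's theorem.

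## IV. Covering a Bounded Number of Lengths

We work with cyclic orders. The tags in the next lemma are needed only in Section VI. On a first reading one may take $|\Theta|=1$ and $\Pi=\mathbb Z_n$.

Fix $c\ge1$, and let $n\ge 3k/2$. Suppose that the following are given.

- A nonempty set $\mathcal K\subseteq[k-c,k]$ of sizes such that $\binom nj\ge V/c$ for all $j\in\mathcal K$, where $V=\max_{j\in\mathcal K}\binom nj$.
- A set $\Pi\subseteq\mathbb Z_n$ with $|\Pi|\ge n/c$. The arcs $\{i,\dots,i+j-1\}$ with $i\in\Pi$ and $j\in\mathcal K$ are *active*. We assume that no two active arcs are complementary.
- A finite set $\Theta$ of *tags*, and a random vector $(\theta_i)_{i\in\Pi}$ whose entries are each uniform on $\Theta$. The entries may be dependent.

An *item* is a pair $(X,\theta)$ with $X\subseteq[n]$, $|X|\in\mathcal K$, and $\theta\in\Theta$. A *layout* is a bijection $\pi:\mathbb Z_n\to[n]$ together with a possible value of the tag vector. It *covers* $(\pi(w),\theta_i)$ for each active arc $w$ starting at $i$. In a *random layout*, $\pi$ is uniform and independent of the random tag vector. Put $N_0=V|\Theta|/|\Pi|$.

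**Lemma 4.1:** For every $\varepsilon>0$ and $k\ge k_0(\varepsilon,c)$, all items can be covered by at most $(1+\varepsilon)N_0$ layouts.

The proof occupies this section. We choose in turn a small constant $\gamma$, a large constant $\ell$, and a large constant $\tau$, and then let $k\to\infty$. Implied constants may depend on these choices, except that $O_c$ depends only on $c$.

### A. Slots

Cut $\mathbb Z_n$ into *blocks* of $\ell$ or $\ell+1$ consecutive positions. Assign the gap following each position to the block of that position. Join two blocks if they contain the two end gaps of an active arc.

A ball of radius $\rho$ in this graph has $O(\rho^2)$ blocks. Indeed, its blocks lie within distance $O(\rho\ell)$ of the translates of its center by $0,\pm k,\dots,\pm\rho k$. Grow a ball among the remaining blocks until the next layer has at most $\gamma$ times as many blocks as the ball. Call the ball a *group*, discard that layer, and repeat. Quadratic growth bounds the radii. We obtain pairwise nonadjacent groups of $O(1)$ blocks, and discard at most a fraction $\gamma$ of the blocks.

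An active arc *belongs* to a group if both of its end gaps do. All but $O_c(\gamma|\Pi|)$ active arcs of each size belong to a group. A *variant* of such an arc is its image under a permutation of $\mathbb Z_n$ that preserves every block. Different arcs have different variants, and no two variants are complementary. There are $O(n)$ variants. Only $O(1)$ of them are *near* any given set, meaning that the symmetric difference has size $O(1)$.

A layout and a group define a *slot*. If $w$ is a variant of an arc that starts at $i$ and belongs to the group, the slot *holds* $(\pi(w),\theta_i)$ in *role* $w$. Reordering the elements within the blocks of the group selects which of these items are covered. Different slots of a layout can be reordered independently.

**Lemma 4.2:** Condition a random layout on holding a given item in role $w$. Each of the following events has probability $O(1/k)$.

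(a) The layout holds a prescribed item in some role other than $w$.

(b) Another item in the same slot is held by a prescribed layout.

*Proof:* We may ignore tags. Given $\pi(w)=X$, the image of a variant $w'\ne w$ is uniform on
$$\binom{|w|}{|w\cap w'|}\binom{n-|w|}{|w'\setminus w|}\ge k/3$$
sets. This number is $\Omega(n^2)$ unless $w'$ contains at most one, or all but at most one, of the elements of the larger of $w$ and its complement. Since $|w|$ and $|w'|$ differ by at most $c$, in that exceptional case $w'$ is near $w$ or near its complement.

For (a), the $O(1)$ exceptional roles contribute $O(1/k)$, and the others contribute $O(n\cdot n^{-2})$. For (b), there are $O(1)$ roles to consider. An ordinary role hits one of the $O(n)$ prescribed sets with probability $O(1/n)$. An exceptional role gives a set near $X$ or its complement, and only $O(1)$ of the prescribed sets lie there. ■

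### B. Covering Most Items

Run $\tau$ rounds. In each, take an independent Poisson process of random layouts with total intensity $\nu=(1+\sqrt\gamma)N_0/\tau$. An arc has at most $4^{\ell+1}$ variants. Hence the expected number of slots holding an item, over all rounds, is at most $C_1=2c\,4^{\ell+1}$.

Ignore every slot containing an item that is held by more than $\ln k$ slots in total. An item is *free* if no slot of an earlier round, other than an ignored one, has selected it. In each round some sizes are declared *open*, by a deterministic rule given below.

Each slot that is not ignored fills its blocks in a fixed order, from left to right within each block. Filling a position determines the items on at most $2(c+1)$ further arcs belonging to the group. The slot uses the first remaining element of the block that makes all such items of open size free. If there is no such element, it uses the first remaining one. Here "first" refers to the original order in the layout.

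Whether an item is free at the end is determined by exploring from it, through slots, to depth $\tau+1$. In the *ideal exploration*, each item of size $j$ is held by an independent Poisson number of new slots for each round and each role of size $j$. This number has mean $\nu/(\binom nj|\Theta|)$, and all other items in those slots are new. The resulting tree has bounded expected size.

In the real exploration, we reveal at each item the layouts that hold it and have not yet been revealed. These form a Poisson process restricted to layouts avoiding the earlier explored items. While the exploration has bounded size, Lemma 4.2(a) shows that this restriction changes the intensity by $O(1/k)$. It also shows that a new layout holds another known item with probability $O(1/k)$. By Lemma 4.2(b), a new item belongs to an earlier layout with probability $O(1/k)$. The two explorations can therefore be coupled to agree with probability $1-o(1)$.

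Let $p_j$ be the probability, in the ideal model, that an item of size $j$ is free at the start of a round. Declare $j$ open in that round if $p_j\ge\gamma$.

In the ideal model, the items of a slot are free independently. Different positions and different candidate elements involve different items. At a position with at least $\gamma\ell$ candidates, the slot therefore fails with probability at most
$$(1-\gamma^{2(c+1)})^{\gamma\ell}\le\gamma .$$
Summing over the groups, the expected number of free items selected in each open size is at least $(1-O_c(\gamma))|\Pi|$.

Now sum over the roles in which the root can be held, and subtract the possibility that two slots select it in the same round. We find that an open $p_j$ decreases by at least
$$\frac{\nu(1-O_c(\gamma))|\Pi|}{\binom nj|\Theta|}-\Big(\frac{C_1}{\tau}\Big)^2\ge\frac1\tau .$$
Thus every $p_j$ ends below $\gamma$. In the real process, each item remains free with probability at most $2\gamma$.

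### C. Sparsity of the Remainder

The two *spheres* of an item $(X,\theta)$ consist of the items $(Y,\theta)$ with $|Y|=|X|$ and $|Y\setminus X|=d$, for $d=9$ and $d=10$ respectively. Each has $\Omega(n^9)$ members. A set $\mathcal A$ of items is *$\delta$-sparse* if it has density at most $\delta$ in both spheres of each of its members.

Let $F$ be the final density of free items in a sphere $\Sigma$. Adding a layout can change the status of an item only if that item is joined to an item of the added layout by a chain of at most $\tau+1$ slots that were not previously ignored. Every item lies in at most $\ln k$ such slots. Hence at most $O(\ln k)^{\tau+1}\le n$ items are reachable from any one item.

It follows that an added layout changes $O(n^2)$ statuses, and that the layouts able to change a given status have total intensity $O(n)$. The Poincaré inequality gives
$$\operatorname{Var}F=O(n^3/|\Sigma|)=O(n^{-6}).$$
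So $F>4\gamma$ has probability $O(n^{-6})$. Cover each item having such a sphere by a layout of its own. The remaining free items form a $4\gamma$-sparse set.

### D. Covering the Remainder

Treat each size $j$ separately. Let $\mathcal A$ be $\delta$-sparse, with $1/n\le\delta\le4\gamma$, and put $s=\lceil\delta^{-1/3}\rceil$. The *stretch* of an active $j$-arc consists of its last $10$ positions and the next $s-10$ positions.

Greedily choose $\Omega(|\Pi|/s)$ active $j$-arcs whose stretches are disjoint and contain no starting position of a chosen arc. Reordering one stretch does not affect the other chosen arcs, and offers $\binom s{10}$ items on its own arc. In a random layout, reorder each stretch so that it covers a uniformly random offered member of $\mathcal A$, if there is one.

Condition on a given $v\in\mathcal A$ being offered in a specified way. A proportion $O(s^{-2})$ of the $10$-subsets of the stretch meet the specified one in two or more positions. Each of the others gives a uniform member of a sphere of $v$. Hence the expected number of offered members of $\mathcal A$ is $O(\delta^{2/3})\binom s{10}$.

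By Jensen's inequality, a given chosen arc covers $v$ with probability $\Omega(\delta^{-2/3}/(V|\Theta|))$. Different arcs of a layout cover different items, so the layout covers $v$ with probability $\Omega(\delta^{-1/3}/N_0)$. All these constants are absolute. A Poisson process of such layouts with intensity $O_c(\delta^{1/3}N_0)$ therefore leaves each $v\in\mathcal A$ uncovered with probability $e^{-\mu_v}\le1/4$, where $\mu_v$ is the intensity of the layouts covering $v$.

Let $F$ now be the density of survivors in a sphere $\Sigma$ of a member of $\mathcal A$. Then $\mathbb EF\le\delta/4$, and
$$\operatorname{Var}F\le\frac n{|\Sigma|^2}\sum_{v\in\Sigma\cap\mathcal A}\mu_ve^{-\mu_v}=O(n^{-8}).$$
Thus $F>\delta/2$ has probability $O(n^{-6})$. Covering the offending items individually leaves a $\delta/2$-sparse set.

Repeat until $\delta<1/n$. Each item then survives with probability $O(n^{-2})$, and we cover the survivors individually. The expected number of layouts used altogether is at most
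$$\big(1+\sqrt\gamma+O_c(\gamma^{1/3})+o(1)\big)N_0 .$$
This proves Lemma 4.1. ■

## V. Covering the Middle Lengths by Strips

In this section and in Sections VI-A and VI-B, $l\to\infty$, $r\le l/2$, and $l-2r=o(l)$. Put
$$V=\binom lr,\qquad h=\frac{l}{\sqrt l+l-2r}.$$
Then $h\to\infty$ and $h\le\sqrt l$. Ratios of consecutive binomial coefficients give
$$\binom l{r-d}=O(Ve^{-d/h})\quad(d\ge0),\qquad \binom l{r+d}=O(V)\quad(0\le d=O(h)).\tag{1}$$
Thus about $h$ lengths have to be covered efficiently at once.

Let $\mathcal F$ consist of the sets $X\subseteq[l]$ with $r-l^{2/3}\le|X|\le r$. If $r=\lfloor l/2\rfloor$, include also those with $r<|X|\le r+l^{2/3}$. Fix a small $\eta>0$. Constants in $O(\cdot)$ are now absolute, and $o(\cdot)$ refers to $l\to\infty$ with $\eta$ fixed.

**Definition:** An *$L$-strip* consists of a *start* set $X$, a sequence $P$ of $L$ distinct elements of $X$, and a sequence $Q$ of $L$ distinct elements outside $X$. Its *members* are the sets obtained from $X$ by deleting a prefix of $P$ and adding a prefix of $Q$. Its *end* is $(X\setminus P)\cup Q$. The *multiplicity* of a family of strips is the largest number of them with a common start or with a common end.

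All members of a strip are windows of any mask that begins with $P$, $X\setminus P$, $Q$ in this order. Our aim is to place about $l/(2L)$ strips in each mask.

**Lemma 5.1:** Let $\Gamma\subseteq[l]$ with $\eta l\le|\Gamma|\le4\eta l$. For a length $L=\Theta(h/\eta)$ not depending on $\Gamma$, there are families $\mathcal S,\mathcal S'$ of $L$-strips, whose sequences avoid $\Gamma$ and whose members together include $\mathcal F$, such that:

1) $|\mathcal S|+\eta^{-3/2}|\mathcal S'|\le(1+O(\eta^{1/3}))V/L$;
2) $\mathcal S$ has multiplicity $l^{o(L)}$;
3) every start $X$ satisfies $|X|=l/2+o(l)$ and $\binom l{|X|}=O(V)$.

We cover $\mathcal F$ by small tiles, construct a fractional cover of the tiles by strips, and round it. The parameters are
$$T=\lceil\eta^{-3}\rceil,\quad K=\lceil\eta^{-7}\rceil,\quad m=\lceil\eta^6h\rceil,\quad g=\lceil\eta^8h^2\rceil,$$
$$\kappa=\lceil m/\sqrt{\ln l}\,\rceil,\quad L=K(m+\kappa),\quad \zeta=\ln^2(1/\eta).$$
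They satisfy $\kappa=o(m)$ and $2^{O(L)}l^{-\kappa/3}=o(1)$.

Partition $[l]$ into *parts* $\Gamma,\Lambda_1,\Lambda_2,E_1,\dots,E_T$. Here $|\Lambda_i|=(1+o(1))\eta l$, and the $E_p$ have a common size $N=\Theta(\eta^3l)$. Call $Z\subseteq[l]$ *typical* if $\big||Z|-r\big|\le\zeta h$ and, for every part $Y$,
$$\Big||Z\cap Y|-\frac{|Z||Y|}{l}\Big|\le\zeta\sqrt{|Y|}.$$

### A. Tiles

A *slab* in the subsets of a $g$-set consists of the levels $a,\dots,a+m$, omitting levels that do not exist. Let $c_a$ be the size of its largest level. Send a uniform flow of value $c_a$ up through the slab and round it to an integral flow. This gives $c_a$ distinct saturated chains such that each $j$-set of the slab lies on $\lfloor c_a/\binom gj\rfloor$ or $\lceil c_a/\binom gj\rceil$ of them. In particular, the chains cover the slab.

Call the slab *central* if $|a-g/2|\le\zeta\sqrt g$. In a central slab,
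$$c_a\Big/\binom gj\le e^{O(\zeta m/\sqrt g)}\le1+\eta,\tag{2}$$
so each set lies on at most two of its chains.

A *random system* is obtained as follows. Choose a uniform part $E_p$, a uniform $g$-subset $G\subseteq E_p$ called the *atom*, and a uniform residue modulo $m$. Take the chains of all slabs whose $a$ has that residue, and transfer them to $G$ by a uniform bijection.

Assign independent random systems to all *labels* $\lambda\subseteq\Lambda_1$ and $\lambda'\subseteq\Lambda_2$. The *fiber* of $(\lambda,\lambda')$ consists of the sets having these traces on $\Lambda_1$ and $\Lambda_2$.

Suppose that the two systems of a fiber have atoms $G,G'$ in different parts. A *tile* is obtained by fixing a trace outside $G\cup G'$, consistent with the fiber, and letting the traces on $G$ and $G'$ run through one chain of each system. If the two parts coincide, call the fiber *coarse*. Define its tiles in the same way, using instead two fixed disjoint atoms of size $\lceil h^2/10\rceil$ in $\bigcup E_p$, and slabs of height $\lfloor h/4\rfloor$.

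Keep only the tiles that meet $\mathcal F$. They cover $\mathcal F$. A tile is *typical* if its fiber is not coarse, its smallest set is typical, and both of its slabs are central.

To count tiles, start at the largest level of a slab and take $m$ consecutive levels in the direction of the middle. Since $m\le\sqrt g$, each has size $\Omega(c_a)$. Thus the tiles with a given outside trace and a given pair of slabs can be charged to sets of the same fiber, at a rate of $O(m^{-2})$ tiles per set. Each set is charged for $O(1)$ pairs of slabs. Its size, part counts, and atom counts differ by $O(m)$ from those of the smallest set of the tile. In coarse fibers the same holds with $h$ in place of $m$. By (1), only $O(hV)$ sets can be charged. We obtain three estimates.

- There are $O(hV/m^2)$ tiles outside coarse fibers.
- A fiber is coarse with probability $1/T$. Hence the expected number of tiles in coarse fibers is $O(V/(hT))=O(\eta^2V/L)$.
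- The expected number of other atypical tiles is $O(Te^{-\zeta/2}hV/m^2)=O(\eta^2V/L)$.

For the last estimate, a charged set violates a size, part-count, or atom-count condition with $\zeta/2$ in place of $\zeta$. Size violations are bounded by (1), and part-count violations by Hoeffding's inequality. For any other set, the mean intersection with a random atom is $g/2+O(\zeta\eta^{5/2}\sqrt g)$, so Hoeffding's inequality applies again.

### B. A Symmetric Measure on Strips

Consider strips with
$$P=P_1P_1^*\cdots P_KP_K^*,\qquad Q=Q_1Q_1^*\cdots Q_KQ_K^* .$$
The *runs* $P_I\subseteq E_{u+I}$ and $Q_J\subseteq E_{v+J}$ have $m$ elements, with part indices taken modulo $T$. The *connectors* $P_I^*\subseteq\Lambda_1$ and $Q_J^*\subseteq\Lambda_2$ have $\kappa$ elements.

*Cell* $(I,J)$ consists of the members obtained while $P_I$ is being deleted and $Q_J$ is being added. Its smallest set $Z$ is its *base*. If $X$ is the start, then
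$$|Z|=|X|-(I-J)(m+\kappa)-m.$$
The cell lies in a fiber $(\lambda_I,\lambda'_J)$. The labels $\lambda_I$ have distinct sizes, as do the labels $\lambda'_J$.

Give mass $1$ to each start with $r-m-\kappa<|X|\le r$. Spread this mass by choosing $u,v$, and then the sequences, uniformly. Discard impossible choices and strips with no typical base. The resulting measure $\nu$ has total mass at most $(m+\kappa)V$ and is invariant under permutations within parts. Every member of a retained strip occupies a proportion
$$\tfrac12+O(\zeta\eta^{-3/2}/h)\tag{3}$$
of each part. Write $\mu(Z)=\prod_Y\binom{|Y|}{|Z\cap Y|}$, the product being over the parts.

**Lemma 5.2:** Let $Z$ be a typical base of such a strip with start $X$. If $|Z|\le r$ or $r=\lfloor l/2\rfloor$, then $\mu(X)\ge(1-O(\eta^{1/3}))\mu(Z)$.

*Proof:* Put $d=r-|Z|$. In passing from $Z$ to $X$, the count in each $E_p$ increases by $d/T+O(m)$. The counts in $\Lambda_1,\Lambda_2$ change by $o(m)$, and that in $\Gamma$ is unchanged. Increasing a count $x$ in a part $Y$ by one changes $\ln\mu$ by
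$$\ln\frac{|Y|-x}{x+1}=4\Big(\frac12-\frac x{|Y|}\Big)+O\Big(\Big|\frac12-\frac x{|Y|}\Big|^3+\frac1{|Y|}\Big).$$
By (3), the error terms total $o(1)$. The $O(Tm)$ steps other than the common increase $d/T$ contribute $O(\zeta\eta^{3/2})$.

By typicality in $\Gamma,\Lambda_1,\Lambda_2$, the set $Z$ occupies a proportion $|Z|/l+O(\zeta\sqrt{\eta/l})$ of $\bigcup E_p$. The common increase therefore contributes
$$4d\Big(\frac12-\frac rl+\frac d{2l}\Big)+O(\zeta^2\sqrt\eta).$$
Under either hypothesis, the first term is at least $-o(1)$. ■

### C. Aligning Strips with Tiles

A system *suits* a run of a strip if two conditions hold. Its atom contains that run and meets no other run, and the traces of the members of the strip on the atom form one of its chains in a central slab.

We compute the probability $\phi$ that a random system suits a run in $E_p$. Take a base $Z$ of a cell involving this run, and put $z=|Z\cap E_p|$. Suppose that the other runs use $\alpha$ elements of $E_p\cap Z$ and $\beta$ elements of $E_p\setminus Z$. Then $\alpha+\beta=O(\eta^2h)$.

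There are $\binom za\binom{N-z-m}{g-a-m}$ atoms that contain the run and meet $Z$ in $a$ elements. The proportion of these avoiding the other runs is
$$A(a)=\frac{(z-a)_\alpha}{(z)_\alpha}\cdot\frac{(N-z-g+a)_\beta}{(N-z-m)_\beta}.$$
Given the atom, the required chain is present with probability $c_a/\big(m\binom ga(g-a)_m\big)$. Hence
$$\phi=\frac1{Tm\,(N-z)_m}\sum_{a\ \rm central}\frac{\binom za\binom{N-z}{g-a}}{\binom Ng}\cdot\frac{c_a}{\binom ga}\cdot A(a).$$

Over central $a$, the quantity $\ln A(a)$ varies by $O((\alpha+\beta)\zeta\sqrt g/N)=O(\eta)$. Each of the $\alpha+\beta$ factors of $A(a)$ is at least $1/2$. By (3) and Hoeffding's inequality, the hypergeometric terms have sum between $1/2$ and $1$. With (2), this gives, for every central $a$,
$$2^{-O(L)}N^{-m}\le\phi\le\frac{(1+O(\eta))A(a)}{Tm\,(N-z)_m}.\tag{4}$$

Call a strip *aligned* if the system of $\lambda_I$ suits $P_I$ for all $I$, and the system of $\lambda'_J$ suits $Q_J$ for all $J$. Give an aligned strip $\omega$ the weight
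$$\frac{y\,\nu(\omega)}{\prod_{\rm runs}\phi},\qquad y=\frac{1+C\eta^{1/3}}{Km^2},$$
where $C$ is a large absolute constant. Give the other strips weight zero. The expected total weight is at most
$$y(m+\kappa)V=(1+O(\eta^{1/3}))V/L.\tag{5}$$

The *load* of a tile is the total weight of the strips having it as a cell. Condition on the two systems of a fiber, and fix a typical tile in it. Let $Z$ be its smallest set, and let $z,z'$ be the counts of $Z$ in the parts containing the two atoms.

The size of $Z$ determines $I-J$, and $|I-J|=O(\zeta\eta K)$. So there are $(1-O(\zeta\eta))K$ possible positions $(I,J)$. By symmetry, the $\nu$-mass of the strips whose cell $(I,J)$ is this tile, with $P_I$ in the first atom, is
$$\frac{\mu(X)/\mu(Z)}{T^2\,(N-z)_m\,(N-z')_m}.\tag{6}$$
Given the cell, the two atoms avoid the other runs with probability $A(a)A'(a')$, where primes refer to the second atom. The systems of the other labels are independent, and their probabilities of suiting cancel their factors $\phi$. By (4), (6), and Lemma 5.2, the expected load is at least
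$$(1-O(\eta^{1/3}))\,yKm^2\ge1+\eta .$$

Next fix $(I,J)$ and all the labels of the strip. Whatever the systems are, there are at most $2^{2K}$ ways to choose the other runs so that the strip is aligned. Indeed, the trace of $Z$ on the atom of such a run must be a specified end of its chain, and (2) leaves at most two chains. Each choice has conditional probability at most $(N/3)^{-m(2K-2)}$. Also $\mu(X)/\mu(Z)\le2^{O(L)}$.

By (4), the contribution of $(I,J)$ to the load is therefore an average, over the random labels, of quantities bounded by $2^{O(L)}$. Each quantity depends only on the systems of those labels. Any label other than $\lambda_I,\lambda'_J$ takes a prescribed value with probability at most
$$\binom{\lfloor\eta l/3\rfloor}{\kappa}^{-1}\le l^{-\kappa/3}.$$

This has two consequences. First, two choices of labels give independent quantities unless they share a further label. The load thus has variance $2^{O(L)}l^{-\kappa/3}=o(1)$, and it is less than $1$ with probability $o(1)$. Second, prescribing a second cell prescribes a further label. Hence the strips through any two typical tiles always have total weight $2^{O(L)}l^{-\kappa/3}=o(1)$.

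*Proof of Lemma 5.1:* Form the hypergraph whose vertices are the typical tiles of load at least $1$, with an edge for each strip of positive weight. Its edges have size at most $K^2$. The fractional covering theorem gives a cover $\mathcal S$ whose size is at most $1+o(1)$ times the total weight.

Extend each remaining tile to an $L$-strip by appending elements outside $\Gamma$ to its two sequences. These strips form $\mathcal S'$. The tile counts and the load estimate give $\mathbb E|\mathcal S'|=O(\eta^2V/L)$. With (5), some outcome satisfies property 1.

Given its start or its end, an aligned strip has at most $T^2l^{2K\kappa}$ choices of $u,v$ and connectors, and then at most $2^{2K}$ choices of runs. This proves property 2. Property 3 follows from the construction and (1). ■

## VI. Assembling Strips into Masks

### A. The Assembly Lemma

Put $t_0=\lfloor(1/2-6\eta)l/L\rfloor$. Take $\Gamma$ to be a disjoint union $\Gamma_1\cup\Gamma_2$, where $|\Gamma_1|=3\lceil\eta l\rceil$ and $|\Gamma_2|=3t_0=o(l)$. Let $E=[l]\setminus\Gamma$. We will use the two parameter pairs
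$$(t,\kappa')=(t_0,\lfloor\eta L\rfloor)\qquad\text{and}\qquad(t,\kappa')=\big(\lfloor\eta l/(24L)\rfloor,\,12L\big).\tag{7}$$
Both satisfy $t\ge l^{1/3}$ and $t\kappa'\le\eta l/2$.

**Lemma 6.1:** Fix a pair in (7), and sizes $k_i\in[|\Gamma_i|/3,\,2|\Gamma_i|/3]$ for $i=1,2$. Let $\mathcal B$ be a family of $L$-strips in $E$ whose starts have size $b$. Suppose that its multiplicity is at most $l^{\kappa'/4}$, and that
$$\min(b,|E|-b)\ge tL+\eta l,\qquad |\mathcal B|\ge l^{-5}\binom{|E|}b .$$
Assign an independent uniform permutation $\sigma_\lambda$ of $E$ to each $k_1$-subset $\lambda\subseteq\Gamma_1$. Consider all sets $\sigma_\lambda(Y)\cup\lambda\cup X$, where $Y$ is a member of a strip in $\mathcal B$ and $X$ is a $k_2$-subset of $\Gamma_2$. The expected number of masks needed to make all of them windows is at most
$$(1+O(\eta))\,\frac{|\mathcal B|}{t}\binom{|\Gamma_1|}{k_1}\binom{|\Gamma_2|}{k_2}.$$

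*Proof:* Take independent uniform linear orders of $E$ and $\Gamma_1$. For $1\le i\le t$, let $\omega_i$ be the strip whose start is the $b$-window of $E$ beginning at position $(i-1)L+1$. Its sequences are the first $L$ elements of that window and the $L$ elements following it. Let $\lambda_i$ be the $k_1$-window of $\Gamma_1$ beginning at position $(i-1)\kappa'+1$.

Let $q$ be the proportion of all strips in $E$ with start size $b$ that belong to $\mathcal B$. Then $q\ge l^{-2L-5}$. Weight the pair of orders by
$$W=\prod_{i=1}^t q^{-1}\,\mathbf 1[\omega_i\in\sigma_{\lambda_i}\mathcal B].$$
Let $\Theta_0$ be the set of pairs $(\lambda,\omega)$ with $\lambda$ a $k_1$-subset of $\Gamma_1$ and $\omega\in\mathcal B$. When $W>0$, position $i$ has the tag $\theta_i=(\lambda_i,\sigma_{\lambda_i}^{-1}\omega_i)\in\Theta_0$. We show that the tags are nearly uniform under this weighting.

Fix $i$ and $(\lambda,\omega)$, and condition on $\sigma_\lambda$. The weighted mass of the event $\theta_i=(\lambda,\omega)$ is $H_i(\lambda,\omega)/|\Theta_0|$. Here $H_i(\lambda,\omega)$ is the average, over label sequences with $\lambda_i=\lambda$, of $f\big((\sigma_{\lambda_j})_{j\ne i}\big)$, where
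$$f\big((\sigma_j)_{j\ne i}\big)=\mathbb E\Big[\prod_{j\ne i}q^{-1}\mathbf 1[\omega_j\in\sigma_j\mathcal B]\ \Big|\ \omega_i=\sigma_\lambda\omega\Big].$$
The function $f$ is a probability density with respect to independent uniform permutations. It describes the experiment in which the strips are sampled first, and each $\sigma_j$ is then chosen uniformly subject to $\omega_j\in\sigma_j\mathcal B$.

Reveal this experiment outward from $i$. The start or end of each new strip is already known. Each of its $2L$ sequence elements is drawn from a pool of at least $\eta l$ elements. So the conditional density of each new $\sigma_j$ is at most
$$B=l^{\kappa'/4}\,\eta^{-2L}\,l^5 .$$
Consequently, the marginal of $f$ on any $s$ coordinates is at most $B^s$.

Suppose that two label sequences share $s$ labels besides $\lambda$. Integrating out the permutations used only by the first shows that the product of their values of $f$ has expectation at most $B^s$. When the second sequence is revealed outward from $i$, each new label has probability at most $t/\binom{t\kappa'}{\kappa'}\le t\,l^{-\kappa'/3}$ of occurring in the first. Since $L\to\infty$ and $\kappa'\ge\eta L/2$, we obtain
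$$\mathbb EH_i=1,\qquad \mathbb EH_i^2\le\big(1+Bt\,l^{-\kappa'/3}\big)^t\le1+l^{-10}.$$

The total weighted mass is the average of $H_1$ over $\Theta_0$. It exceeds $1+\eta$ with probability $O(l^{-9})$. If it does, call every tag bad. Otherwise call a tag bad if $H_i<1-\eta$ for some $i$. The expected proportion of bad tags is $O(l^{-8})$. We use one mask for each bad tag and each $X$, at negligible expected cost.

After normalization, each good tag has probability at least $(1-2\eta)/|\Theta_0|$ at every position. Add dummy tags to the good ones to form a set $\Theta$ of size $\lceil|\Theta_0|/(1-2\eta)\rceil$. By randomly replacing bad and excess occurrences with dummies, we make every $\theta_i$ uniform on $\Theta$.

Apply Lemma 4.1 to the ground set $\Gamma_2$, with $\mathcal K=\{k_2\}$ and $\Pi=\{1,\dots,t\}$. The active arcs do not wrap around, and no two are complementary because $t\le k_2$. We obtain at most $(1+O(\eta))\binom{|\Gamma_2|}{k_2}|\Theta_0|/t$ layouts. Each supplies an order of $\Gamma_2$, and its tag vector comes from some pair of orders of $E$ and $\Gamma_1$.

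It remains to interleave these three orders. Let $P_i,Q_i$ be the sequences of $\omega_i$. Let $C_i$ and $C'_i$ list the elements of $\Gamma$ that respectively leave and enter the two label windows between positions $i$ and $i+1$. Use the mask
$$P_1C_1P_2\cdots C_{t-1}P_t\ \ (\text{core})\ \ Q_1C'_1Q_2\cdots C'_{t-1}Q_t\ \ (\text{rest}),$$
where the core consists of the remaining elements of the three initial windows. The windows that begin in $P_i$ and end in $Q_i$, including the boundary cases, are the members of $\omega_i$ joined with $\lambda_i$ and the $i$th window of $\Gamma_2$. Hence every required set is a window. ■

### B. Lengths Near the Middle

**Lemma 6.2:** Let $r\le l/2$ and $l-2r=o(l)$. Each of the following collections can be made windows by $(2+o(1))\binom lr/l$ masks: the nonempty sets of size at most $r$; the sets of size at least $l-r$; and, if $r=\lfloor l/2\rfloor$, all nonempty sets.

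*Proof:* Apply Lemma 5.1. For the second collection, complement all sets and strips. This replaces $(X,P,Q)$ by $([l]\setminus X,Q,P)$ and preserves properties 1–3.

Use one mask for each required set that lies outside $\mathcal F$ (complemented in the second case). Do the same for each required set whose trace on some $\Gamma_i$ has size outside $[|\Gamma_i|/3,2|\Gamma_i|/3]$. By (1) and Hoeffding's inequality, this costs $o(V/l)$.

Classify the strips by their trace on $\Gamma$. For each remaining pair $(k_1,k_2)$ of trace sizes, choose the trace that contributes least to $|\mathcal S|+\eta^{-3/2}|\mathcal S'|$, and restrict its strips to $E$. For every trace of these sizes, the required subsets of $E$ form the same union of levels. We may therefore use the chosen strips for all such traces, relabeled by $\sigma_\lambda$, without increasing the weighted count.

Split the chosen strips by start size $b$ and by their origin in $\mathcal S$ or $\mathcal S'$. For classes with fewer than $l^{-5}\binom{|E|}b$ strips, use one mask per strip and trace. There are $O(l^3)$ classes, so by property 3 this costs $O(V/l^2)$.

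Apply Lemma 6.1 to the other classes. Its condition on $b$ follows from property 3 and $|\Gamma|\le4\eta l$. For classes from $\mathcal S$, use the first pair in (7), which property 2 permits. For classes from $\mathcal S'$, use the second pair, since multiplicity is always at most $l^{2L}$. The second value of $t$ is at least $\eta^{3/2}t_0$. The expected total number of masks is therefore at most
$$(1+O(\eta))\frac{|\mathcal S|+\eta^{-3/2}|\mathcal S'|}{t_0}+o(V/l)\le\big(2+O(\eta^{1/3})\big)\frac Vl .$$
Since $\eta$ can be arbitrarily small, the lemma follows. ■

### C. Proof of the Main Theorem

*Proof of Theorem 3.1:* The lower bound follows from Lemma 3.1. For the upper bound, put $n=l+1$ and note that
$$\frac1{l-r+1}\binom lr=\frac1n\binom nr .$$
Thus $D(l,R)=\binom nk/n$, where $k=\max_{r\in R}\min(r,n-r)$. If the theorem failed along a sequence with $l\to\infty$, it would fail along a subsequence falling under one of the three cases below.

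In the first two cases we cover all nonempty subsets of $[n]$ of size at most $k$ by arcs of cyclic orders. Their complements are then arcs as well. Cutting each order at the element $n$ gives masks that are complete for $R$.

1) *$k$ is constant.* For each $j\le k$, apply the result on fixed lengths to an $n'\in[n,n+j]$ coprime to $j$, and delete the extra elements. The total is $(1+o(1))\binom nk/n$.

2) *$k\to\infty$ and $k\le(1/2-\beta)n$ for a fixed $\beta>0$.* For $j\le k$ we have $\binom n{j-1}\le(1-\beta)\binom nj$. Fix $\delta>0$. The sizes $j\le k$ with $\binom nj\ge\delta\binom nk$ lie in a bounded range, and Lemma 4.1 covers them together with $(1+o(1))\binom nk/n$ orders. Each smaller size $j\ge k_0(1,1)$ needs at most $2\binom nj/n$ orders, again by Lemma 4.1. These total at most $(2\delta/\beta)\binom nk/n$. The sets of size below $k_0(1,1)$ number $o(\binom nk/n)$ and are covered individually. Now let $\delta\to0$.

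3) *$k=n/2-o(n)$.* If $R$ contains $\lfloor l/2\rfloor$ or $\lceil l/2\rceil$, use the last assertion of Lemma 6.2. Otherwise the interval $R$ lies on one side of the middle, and one of the first two assertions applies at its inner endpoint. In each case the number of masks is $(1+o(1))D(l,R)$. ■

**Corollary 6.1:** Uniformly for $1\le k\le n-1$, the least number of cyclic orders of $[n]$ in which every $k$-set occurs as an arc is $(1+o(1))\binom nk/n$.

*Proof:* The lower bound is a count. By complementation assume $k\le n/2$. Bounded $k$ is case 1 above, and Lemma 4.1 applies to large $k<n/2$. If $n=2k$, take masks complete for $\{k\}$ on $n-1$ positions and close each into a cycle with the element $n$. Every $k$-set or its complement avoids $n$, so both are arcs. ■

## VII. Discussion

### A. Positive and Negative Detection

The same masks serve both schemes, but the numbers of detectors can differ greatly. For the sample in Lemma 3.1, positive detection needs $(2^r-1)\binom lr$ chunks and negative detection needs $\binom lr$. By Meshulam's bound on irredundant families of subcubes [19], every sample needs at most $(1+o(1))\binom lr$ negative chunks when $r\le(1/2-\beta)l$ for a fixed $\beta>0$. In this range an optimal complete family needs, on average, at most $1+o(1)$ negative detectors per window.

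Completeness is nonetheless expensive. For $l=49$ and $r=12$, the lower bound already exceeds $2\times10^9$ masks.

### B. Contiguous-Bits Detectors

The theorem is specific to $r$-chunks. With full-length $r$-contiguous-bits detectors and $2\le r\le l/2$, a family that gives maximal discrimination for every sample needs at least $l!/2$ masks.

To see this, fix a mask $\pi$ and let $S$ consist of the strings with no all-ones $r$-window under $\pi$. The all-ones detector is valid under $\pi$. On any other set of $r$ positions, every pattern occurs in $S$. So a mask admits a valid detector only if it has the same $r$-windows as $\pi$, and these windows determine $\pi$ up to reversal.

### C. Remaining Questions

The proof gives no useful rate of convergence and no efficient description of the masks. For a set $R$ that is not an interval, covering the two sides of the middle separately gives $M(l,R)\le(2+o(1))D(l,R)$. We do not know whether the factor $2$ can always be removed, nor whether $M(l,\{r\})=\lceil D(l,\{r\})\rceil$ always holds.

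## VIII. Conclusion

Maximal discrimination under $r$-chunks matching requires every set of $r$ positions to be contiguous under some mask. We showed that this can be arranged with asymptotically no waste, at every window length. For an interval of lengths, the number of masks is asymptotically determined by the hardest length alone. This answers, in the worst case and to first order, the question from [1] of how many permutations are needed.
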